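# When Does the Sequential Conditional Randomization Test Control the False Discovery Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential conditional randomization test (CRT) of Li and Candès selects variables using a handful of conditional resamples per variable. Whether its recommended version controls the false discovery rate (FDR) was left open. We show that it does not: with the lasso, on Gaussian covariates with pairwise correlation $-1/p$, the FDR tends to one. We then bound the excess of false discoveries by a single feature of the covariate distribution, which we call its paving number. The bound holds in finite samples and assumes nothing about the response. It applies to the unmodified procedure when variables are ranked by their entry into the lasso, stepwise regression or boosting. It applies to *every* learner once each fit omits a random fraction of the other covariates, and this fraction may vanish as the number of discoveries grows. We prove that the paving number is bounded, whatever the dimension, for sparse graphical models, well-conditioned Gaussians, hidden Markov models with probabilities bounded below, and Ising models with bounded total interaction. Exact FDR control follows without additional model fits, by lowering the level slightly and requiring a minimum number of discoveries. Lower bounds show that such a minimum is necessary.

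## 1 Introduction

Li and Fithian [16] begin their study of knockoffs as follows.

> A core strength of knockoff methods is their virtually limitless customizability, allowing an analyst to exploit machine learning algorithms and domain knowledge without threatening the method's robust finite-sample false discovery rate control guarantee.

We ask how much of this remains true for the conditional randomization test [5]. The CRT is attractive because it resamples one variable at a time, whereas generating knockoffs can take exponential time [3]. Each CRT p-value is valid for any learner. Selecting variables, however, depends on the joint behavior of the p-values, about which little is known.

We observe $n$ independent draws of $(X,Y)$, stored in columns $\mathbf X_1,\dots,\mathbf X_p$ and a vector $\mathbf Y$. The law $P$ of $X\in\mathbb R^p$ is known, and the law of $Y$ given $X$ is arbitrary. The set of nulls $\mathcal H_0$ consists of those $j$ for which $X_j$ is independent of $Y$ given $X_{-j}$. If a method reports $R$ variables, its false discovery proportion (FDP) is the number of reported nulls divided by $R\vee1$. The FDR is the mean of the FDP.

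### 1.1 The sequential CRT

Li and Candès [15] combine the CRT with the Selective SeqStep+ filter of Barber and Candès [2]. Fix a level $q\in(0,1)$, a number of copies $B$, and a cutoff $c\in(0,1/2]$ such that $c(B+1)$ is an integer. Put $\omega=c/(1-c)$.

**Procedure 1 (Sequential CRT, symmetric statistic version).**

1. Independently for each $j$, draw $B$ independent copies $\mathbf X_j^{(1)},\dots,\mathbf X_j^{(B)}$ from the law of $\mathbf X_j$ given $\mathbf X_{-j}$, without looking at $\mathbf X_j$ or $\mathbf Y$. Set $\mathbf X_j^{(0)}=\mathbf X_j$.
2. Give $\mathbf Y$, $\mathbf X_{-j}$ and these $B+1$ columns to a learner. It returns importances $T_j^{(0)},\dots,T_j^{(B)}$ and a score $z_j$. Permuting the $B+1$ columns must permute the importances and leave $z_j$ unchanged.
3. Say that $j$ *wins* if $T_j^{(0)}$ is among the $c(B+1)$ largest importances, with ties broken at random. This means that its CRT p-value is at most $c$. Otherwise $j$ *loses*.
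4. Sort the variables by decreasing $z_j$, breaking ties by index. Take the longest initial segment in which $\omega(1+\#\text{losers})\le q\,(\#\text{winners}\vee1)$, and report its winners. If there is no such segment, report nothing.

A random seed used by the learner is either drawn afresh for each $j$, or shared and then regarded as fixed. The choices favored in [15] are $B=9$, $c=1/(B+1)$ and $z_j=\max_bT_j^{(b)}$. In the *one-shot lasso*, $T_j^{(b)}$ is the absolute coefficient of $\mathbf X_j^{(b)}$ in a single lasso fit on all $p+B$ columns.

Let $V^+(k)$ and $V^-(k)$ count the null winners and null losers among the first $k$ variables. The filter relies on $V^+\approx\omega V^-$. We measure the failure of this approximation by the *overshoot*

$$\Xi_\varepsilon=\max_{0\le k\le p}\big\{V^+(k)-(1+\varepsilon)\,\omega V^-(k)\big\}.$$

If $R\ge1$, the chosen segment has $\omega V^-\le qR$. Therefore

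$$\mathrm{FDP}\le(1+\varepsilon)q+\Xi_\varepsilon/R. \tag{1}$$

### 1.2 The paving number

Knockoffs work because a variable can be exchanged with its copy while *all other variables and copies* stay fixed. CRT copies lack this property, since the copies of one variable carry information about the real values of the others. It is natural to ask on which sets of variables a coupling can restore it.

**Definition.** A set $H\subset\{1,\dots,p\}$ is *compatible* if there is a joint law of $X\sim P$ and $(X_j^{(b)})_{j\in H,\,1\le b\le B}$ such that, for each $j\in H$:

- **(C1)** given $X$, the copies $X_j^{(1)},\dots,X_j^{(B)}$ are i.i.d. from the law of $X_j$ given $X_{-j}$;
- **(C2)** the joint law is unchanged if $(X_j,X_j^{(1)},\dots,X_j^{(B)})$ is permuted and everything else is left in place.

The *paving number* $K=K_B(P)$ is the least number of compatible sets that partition $\{1,\dots,p\}$.

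Singletons are compatible, so $K\le p$. The definition concerns one row of covariates. It involves neither $n$, nor the response, nor the learner. Condition (C2) is the multiple knockoff property [7, 9]. When $B=K=1$, the copies are the conditional independence knockoffs of Liu and Rigollet [18].

### 1.3 Challenges and contributions

The first challenge is that Procedure 1 can fail. Li and Candès observed FDR control in all their experiments. Theorem 1 shows that the one-shot lasso can nevertheless have FDR tending to one, on a design that arises from centering each observation. Zhang [23] recently showed that the same filter can fail on generic dependent scores with symmetric marginals. Emery and Keich [7] saw a failure in simulations of a fixed-design analogue.

The second challenge is that the p-values and their ordering depend on one another through both the sampler and the learner. Theorem 2 handles the two together. It bounds the overshoot by a multiple of $K/(\tau\varepsilon)$, where $\tau$ is the fraction of covariates omitted from each fit. For entry statistics nothing is omitted, and the bound is a multiple of $K/\varepsilon$. The coupling appears only in the proof. The analyst draws ordinary independent CRT copies and never constructs a partition or a knockoff.

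The third challenge is to bound $K$. This is easy for sparse graphical models. But hidden Markov models and most Gaussian models have complete conditional independence graphs, and (C1) must hold exactly, because any error accumulates over the rows. Theorems 5 and 6 give exact couplings with $K$ independent of $p$. The Gaussian case uses the solution of the Kadison–Singer problem [20].

Earlier guarantees have a different scope. The bounds in [15] treat a fixed ordering. They assume near independence or exchangeability of the p-values, or else lose a factor $\log p$. Guan, Ren and Apley [10] obtain approximate control for a fixed-design linear version under correlation assumptions. Conditional calibration [8, 10, 19] gives exact control, but reruns the analysis on resampled data for each candidate. The e-value method of Ahn, Lin and Mei [1] is also exact, but needs p-values resolved to order $qR/p$. To our knowledge, Theorem 2 gives the first finite-sample guarantee for CRT selection with an arbitrary learner, a data-driven ordering, a bounded number of copies and one fit per variable.

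## 2 The sequential CRT under dependence

### 2.1 A failure with the lasso

Let $G_0,\dots,G_p$ be independent standard Gaussians with average $\bar G$, and put

$$X_j=G_j-\bar G,\qquad j=1,\dots,p. \tag{2}$$

This is what results from centering each observation, as is done with log-transformed compositional data, and discarding one coordinate. The covariance is nonsingular, and every pairwise correlation is $-1/p$.

**Theorem 1 (The one-shot lasso can fail).** *Let $X$ follow (2), and let $Y$ be independent of $X$ with $\mathbf Y\ne0$ almost surely. Fix $q$ and $B$, and let $c=1/(B+1)$. Run Procedure 1 with $z_j=\max_bT_j^{(b)}$ and the one-shot lasso, with objective $\frac12\|\text{residual}\|^2+\lambda\|\beta\|_1$ and*

$$\lambda=1.35\sqrt{\log p}\;\|\mathbf Y\|.$$

*If $p\to\infty$ and $n\ge\sqrt p$, then $\mathrm{FDR}\to1$.*

This penalty is about five percent below the customary value $\sqrt{2\log p}\,\|\mathbf Y\|$. The cause of the failure is simple. Each copy has the correct variance, but a quarter of it comes from a term shared by all copies of all variables. In any one data set the copies are therefore less spread out than the real columns, and the most extreme real columns beat them all. The proof is in Appendix A.2.

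### 2.2 Entry statistics and masking

Some restriction on the learner is needed even for independent covariates, as Theorem 4 will show. We give two sufficient ones.

**Entry statistics.** A *greedy learner* keeps a history $h$, which lists the columns admitted so far together with their variable indices and bids. Each remaining column $x$, belonging to variable $j$, makes a bid $g(h,j,x)$. The bid may also depend on $\mathbf Y$ and on the seed. Bids are vectors, compared lexicographically, and must lie strictly below the last accepted bid.

The highest bidder is admitted, and this is repeated until no column is left. Ties go to the smaller variable index, and ties within a variable are broken at random. The *entry statistic* of a column is its accepted bid, and we take $z_j=\max_bT_j^{(b)}$. Three examples follow.

- For the lasso, the bid is $(\lambda_x,-|h|)$. Here $\lambda_x$ is the supremum of the penalties, not above the last accepted one, at which $x$ violates the optimality conditions of the fit on the admitted columns. It is zero if there are none. Up to tie-breaking, this gives the usual entry point on the lasso path. Penalized logistic regression is treated in the same way.
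- For forward stepwise regression, the bid is $(-|h|,\text{ decrease in loss})$.
- For boosted trees, the bid is $(-m,\text{ gain},-|h|)$. Here $m$ is the first split after the last admission at which $x$ would beat the admitted columns. If there is none, $m=\infty$ and the gain is zero.

**Masking.** Let $M$ be a random subset of $\{1,\dots,p\}$ with $\mathbb P(j\in M)=\tau>0$ for all $j$. For each $j$, independently of everything else, draw $M_j$ from the law of $M$ given $j\in M$. Withhold the columns in $M_j\setminus\{j\}$ from the fit for variable $j$. We call this a *masking scheme of rate $\tau$*. The copies are still drawn given all of $\mathbf X_{-j}$, so the hypotheses do not change. The learner may be arbitrary. There are two main examples.

- *Dropout.* Each fit omits each other column independently with probability $\tau$. This works with lasso coefficients, cross-validation, neural networks or any other learner.
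- *Local statistics.* Suppose each fit uses a fixed set of at most $d$ other columns. Join each variable to the columns it uses. Every subgraph has average degree at most $2d$, so the graph can be colored with $2d+1$ colors. A uniformly chosen color class gives a scheme of rate $1/(2d+1)$ that leaves the procedure unchanged. This covers marginal correlation and neighborhood regression, the two statistics examined numerically in Section 2.1 of [15].

### 2.3 Error control

**Theorem 2 (Dimension-free overshoot).** *Let $K=K_B(P)$. Suppose that Procedure 1 uses either*

*(a) an entry statistic with $c=1/(B+1)$, in which case we set $\tau=1$; or*

*(b) an arbitrary learner with a masking scheme of rate $\tau$.*

*Then for every $n$, every law of $Y$ given $X$, and every $\varepsilon\in(0,1]$,*

$$\mathbb E\exp(\Xi_\varepsilon/\mu)\le2,\qquad\text{where }\ \mu=\frac{102\,K}{\tau\varepsilon}.$$

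The proof is in Appendix A.1. Within a compatible set, coupled copies make the null wins behave as independent coin flips. The actual copies are coupled differently, but each variable's outcome has the same law given the data. A convexity argument transfers the bound from one system to the other.

**Corollary 3 (FDP and FDR).** *In the setting of Theorem 2, the following hold, also with $K$ replaced by any upper bound.*

*(i) With probability at least $1-\alpha$,*

$$\mathrm{FDP}\le(1+\varepsilon)q+\frac{\mu\log(2/\alpha)}{R\vee1}.$$

*(ii) For every $r\ge102K/(\tau q)$,*

$$\mathbb E\big[\mathrm{FDP}\cdot\mathbf 1\{R\ge r\}\big]\le q+21\sqrt{\frac{qK}{\tau r}}.$$

*(iii) Let $\varepsilon<1/2$. Run the procedure at level $(1-2\varepsilon)q$, and report its output only if $R\ge102K/(\tau\varepsilon^2q)$. Then $\mathrm{FDR}\le q$.*

*Proof.* Part (i) follows from (1) and Markov's inequality. Jensen's inequality gives $\mathbb E\Xi_\varepsilon\le\mu$, so

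$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{R\ge r\}]\le(1+\varepsilon)q+\mu/r.$$

Taking $\varepsilon^2=102K/(\tau qr)$ gives (ii). In (iii) the same bound becomes $(1+\varepsilon)(1-2\varepsilon)q+\varepsilon q\le q$. ∎

For example, if $K$ is bounded, dropout at rate $\tau=r^{-1/2}$ gives an excess of $O(r^{-1/4})$ in (ii).

A small dropout rate has little effect on familiar fits. Consider least squares with a separable convex penalty, and let $\hat\beta$ be the solution without dropout. Omitting a set $D$ moves the residual by at most $\|\sum_{i\in D}\hat\beta_i\mathbf X_i\|$. Indeed, the original residual is also the residual of the reduced problem with response $\mathbf Y-\sum_{i\in D}\hat\beta_i\mathbf X_i$, and residuals are 1-Lipschitz in the response. The mean squared change in the fit for $j$ is therefore at most

$$\tau^2\Big\|\sum_{i\ne j}\hat\beta_i\mathbf X_i\Big\|^2+\tau\sum_{i\ne j}\hat\beta_i^2\|\mathbf X_i\|^2.$$

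### 2.4 Sharpness

For $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, let $s_j=\operatorname{Var}(X_j\mid X_{-j})=1/(\Sigma^{-1})_{jj}$ and $S=\operatorname{diag}(s_j)$. Define

$$\Gamma=S^{1/2}\Sigma^{-1}S^{1/2},\qquad\kappa=\lambda_{\max}(\Gamma).$$

The matrix $\Gamma$ is the correlation matrix of the residuals $X_j-\mathbb E[X_j\mid X_{-j}]$. Theorem 5 will show that $K$ is of order $\kappa$ for fixed $B$.

**Theorem 4 (Lower bounds).** *Fix $q$ and $B$, let $c=1/(B+1)$, and let $Y$ be independent of $X$ with $\mathbf Y\neq0$ almost surely. All discoveries are then false.*

*(a) For every $\Sigma$, there is a learner that ignores $\mathbf X_{-j}$ and for which $\mathbb E\exp(\Xi_1/\mu)\le2$ forces $\mu\ge\gamma\kappa/\log(ep)$. Here $\gamma>0$ depends only on $B$.*

*(b) Take design (2), with $T_j^{(b)}=|\langle\mathbf X_j^{(b)},\mathbf Y\rangle|$ and $z_j=\max_bT_j^{(b)}$. For every $\delta>0$ there is $\gamma>0$ such that $\mathbb P(R\ge\gamma p)\ge1-\delta$ for all large $p$.*

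*(c) For independent standard Gaussian covariates and dropout at rate $\tau\ge0$, there is a learner with $\mathbb P(R\ge\gamma\min(p,1/\tau))\to1$ as $\min(p,1/\tau)\to\infty$. Here $\gamma>0$ depends only on $q$ and $B$.*

The proof is in Appendix A.3. By (a), the factor $K$ in Theorem 2 is sharp up to a logarithm for *every* Gaussian design. By (b) and (c), the minimum in Corollary 3(iii) must in general grow linearly in $K$, and also linearly in $1/\tau$. No fixed reduction of the nominal level can replace it.

## 3 Bounding the paving number

### 3.1 Sparse graphical models

Suppose that $P$ has a positive density that factors over the cliques of a graph. If $H$ contains no edge, its coordinates are independent given the others. Independent CRT copies then satisfy (C2). Hence $K$ is at most the chromatic number. In particular, $K\le2$ for a Markov chain and $K\le d+1$ for maximum degree $d$. Such conditioning is a standard device in knockoff sampling [3, 11].

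### 3.2 Gaussian covariates

**Theorem 5 (Gaussian paving).** *For $P=\mathcal N(0,\Sigma)$, a set $H$ is compatible if and only if $\lambda_{\max}(\Gamma_{HH})\le1+1/B$. Moreover,*

$$\frac{B}{B+1}\,\kappa\ \le\ K_B(P)\ \le\ \big\lceil(2B+1)^2\kappa\big\rceil.$$

*Proof.* Put $\rho=B/(B+1)$, and let $S_H$ be $S$ with the entries outside $H$ set to zero. The matrices $\Sigma^{-1/2}S_H\Sigma^{-1/2}$ and $\Gamma_{HH}$ have the same nonzero eigenvalues. The stated condition is therefore equivalent to $\Sigma-\rho S_H\succeq0$, which is the usual feasibility condition for multiple knockoffs [9].

Suppose that $H$ is compatible. By (C2), versions of distinct variables $i$ and $j$ have covariance $\Sigma_{ij}$. By (C1), distinct versions of variable $j$ have covariance $\Sigma_{jj}-s_j$. Replace each coordinate in $H$ by the average of its $B+1$ versions. The resulting vector has covariance $\Sigma-\rho S_H$, so this matrix is positive semidefinite.

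Conversely, draw $\bar X\sim\mathcal N(0,\Sigma-\rho S_H)$. For $j\in H$, draw independent $e_j^{(0)},\dots,e_j^{(B)}\sim\mathcal N(0,s_j)$, with average $\bar e_j$. Put

$$X_j^{(b)}=\bar X_j+e_j^{(b)}-\bar e_j\quad(j\in H),\qquad X_i=\bar X_i\quad(i\notin H),$$

and $X_j=X_j^{(0)}$ for $j\in H$. Condition (C2) is immediate. The covariances are those listed above, and the vector is Gaussian. Thus $X\sim P$ and (C1) holds.

Now write $\Gamma$ as the Gram matrix of unit vectors $v_j$, so that $\lambda_{\max}(\Gamma_{HH})=\|\sum_{j\in H}v_jv_j^\top\|$. The triangle inequality gives $\kappa\le K(1+1/B)$.

For the upper bound we use Corollary 1.5 of Marcus, Spielman and Srivastava [20]. It states that if $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\delta$ for all $i$, then for any $m$ the indices split into $m$ parts, on each of which

$$\Big\|\sum u_iu_i^*\Big\|\le(m^{-1/2}+\delta^{1/2})^2.$$

Take $u_j=v_j/\sqrt\kappa$, and add vectors of squared norm at most $1/\kappa$ to complete the identity. Each part then has $\lambda_{\max}(\Gamma_{HH})\le(1+\sqrt{\kappa/m})^2$. For $m\ge(2B+1)^2\kappa$, this is at most $\big(\frac{2B+2}{2B+1}\big)^2\le1+1/B$. ∎

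For unit variances, $\kappa\le1/\lambda_{\min}(\Sigma)$. Strong correlation need not make $\kappa$ large. If all partial correlations are nonnegative, the Perron–Frobenius theorem applied to $I-\Gamma$ gives $\kappa<2$. This includes equicorrelated designs with any correlation in $[0,1)$. By contrast, design (2) has $\kappa=(p+1)/2$.

The small number of copies matters here. As $B\to\infty$, compatibility forces $\Gamma_{HH}=I$, so $K$ rises to the chromatic number. For a complete graph this is $p$.

### 3.3 Hidden Markov and Ising models

**Theorem 6 (Discrete paving).** *Let $X$ take values in $\mathcal A^p$, where $\mathcal A$ is finite.*

*(a) Suppose that $X$ follows a finite-state hidden Markov model, possibly inhomogeneous, whose transition and emission probabilities are all at least $\delta>0$. Then $K_B(P)\le C(B,|\mathcal A|,\delta)$.*

*(b) Suppose that*

$$P(x)\propto\exp\Big\{\sum_j\phi_j(x_j)+\sum_{i<j}\phi_{ij}(x_i,x_j)\Big\},\qquad \max_j\Big\{\|\phi_j\|_\infty+\sum_{i\ne j}\|\phi_{ij}\|_\infty\Big\}\le J.$$

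*Then $K_B(P)\le C(B,|\mathcal A|,J)$.*

Part (b) allows a complete interaction graph and any fixed temperature. Together with Section 3.1, part (a) covers both the autoregressive and the hidden Markov designs simulated in [15].

The proof, in Appendix A.4, freezes a few coordinates so that the rest become independent. Freezing distorts the law of the copies. We cancel the distortion exactly, using an unbiased estimate of it computed from the frozen coordinates.

## 4 Discussion

**Comparison with knockoffs.** Knockoffs must be jointly exchangeable over all variables at once. For Gaussian designs this can force them close to the originals [16]. Emery and Keich [7] proposed building knockoffs in batches, as a heuristic. Our results show that ordinary CRT copies inherit the error control of such batches, although no batch is ever built. The price is the minimum number of discoveries.

**Selection frequencies.** Li and Candès report genes selected in a given fraction of repeated runs, and ask for a guarantee. Let $\pi_j$ be the selection frequency of $j$ over any fixed number of runs. By convexity, the average overshoot obeys the bound in Theorem 2. Averaging $R\cdot\mathrm{FDP}\le(1+\varepsilon)qR+\Xi_\varepsilon$ over the runs shows that, with probability at least $1-\alpha$ and for all $u\in(0,1]$ at once,

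$$\#\{j\in\mathcal H_0:\pi_j\ge u\}\le\frac{(1+\varepsilon)q\sum_j\pi_j+\mu\log(2/\alpha)}{u}.$$

**What remains open.** Lasso *coefficients* are covered only with masking. Theorem 1 rules out a general guarantee for them, but we have not proved one without masking on well-conditioned designs. We have not proved a general power comparison between the masked and unmasked procedures. We also do not know whether $K/\tau$ can be improved to $K+1/\tau$. Finally, our constants are large, especially in Theorem 6. The bounds identify how the error scales, but are not numerically useful when there are only a few dozen discoveries.

## A Proofs

### A.1 Proof of Theorem 2

Write $\|Z\|_\psi=\inf\{\mu:\mathbb Ee^{|Z|/\mu}\le2\}$. This is a norm, and conditional expectation does not increase it. Put $a=1+\varepsilon/4$, so that $a\le5/4$ and $a^3\le1+\varepsilon$.

Call $(z_j,-j)$ the *key* of variable $j$, and order keys lexicographically. Write $V^\pm[t]$ for the numbers of null winners and null losers with key at least $t$. We allow $t=+\infty$. All suprema over $t$ below are maxima of finitely many partial sums.

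We begin with three lemmas. The first is a standard random walk bound, of the kind used for simultaneous FDP control by Katsevich and Ramdas [13].

**Lemma 7.** *Let $W_1,W_2,\dots$ be i.i.d. Bernoulli$(c')$ with $0<c'\le1/2$, and put $\omega'=c'/(1-c')$. Then*

$$\Big\|\sup_{k\ge0}\sum_{i\le k}\{W_i-a\omega'(1-W_i)\}\Big\|_\psi\le16/\varepsilon.$$

*Proof.* Let $\theta=(a-1)/2=\varepsilon/8$. We use $e^\theta\le1+\theta+\theta^2$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Since $\omega'\le1$,

$$c'e^\theta+(1-c')e^{-\theta a\omega'}\le1-c'\theta(a-1)+c'\theta^2(1+a^2/2)\le1.$$

By Ville's inequality, the supremum exceeds $x$ with probability at most $e^{-\theta x}$. Its norm is therefore at most $2/\theta$. ∎

**Lemma 8.** *Let $U_j,U_j'$ be finitely many independent random keys, possibly equal to $-\infty$, with $U_j'$ distributed as $U_j$. Then*

$$\Big\|\sup_t\Big\{\sum_j\mathbf 1\{U_j\ge t\}-a\sum_j\mathbf 1\{U_j'\ge t\}\Big\}\Big\|_\psi\le32/\varepsilon.$$

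*Proof.* Condition on the larger value $\overline U_j$ and the smaller value $\underline U_j$ of each pair. Independent fair coins $W_j$ decide whether $U_j$ takes the larger one. The expression in braces equals

$$\sum_j\mathbf 1\{\overline U_j\ge t\}\{W_j-a(1-W_j)\}+\sum_j\mathbf 1\{\underline U_j\ge t\}\{(1-W_j)-aW_j\}.$$

Sort each sum by its keys, and apply Lemma 7 with $c'=1/2$. ∎

**Lemma 9.** *Let $H$ be compatible. Generate its coupled copies row by row given $\mathbf X$, independently of $\mathbf Y$. Let $N\subset H\cap\mathcal H_0$, and shuffle the $B+1$ columns of each $j\in N$ by independent uniform permutations. Let $\mathcal G$ be generated by $\mathbf Y$, the real columns outside $N$, and the shuffled columns. Then the positions $\ell_j$ of the real columns, $j\in N$, are i.i.d. uniform and independent of $\mathcal G$.*

*Proof.* For a null $j$, the law of $\mathbf Y$ given all columns and copies depends only on $\mathbf X_{-j}$. Together with (C2), this shows that permuting the columns of $j$ preserves the joint law of the columns and $\mathbf Y$. So does any composition of such permutations over $j\in N$. The shuffled array is therefore independent of the permutations used. ∎

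**Step 1: a coupled experiment.** Let $H_1,\dots,H_K$ be a partition into compatible sets. Given the data $(\mathbf X,\mathbf Y)$, generate coupled copies for each $H_k$.

In case (b), draw one independent set $M$, and fit each $j\in M$ with the columns in $M\setminus\{j\}$ omitted. In case (a), put $M=\{1,\dots,p\}$, omit nothing, and use one seed for all fits.

Let $N_k=H_k\cap M\cap\mathcal H_0$. Let $V_k^\pm[t]$ count the winners and losers in $N_k$ with key at least $t$. By (C1), given the data and the event $j\in M$, the key and outcome of $j$ have the same law as in the actual procedure. Thus, for every $t$,

$$\mathbb E\big[V^\pm[t]\mid\mathbf X,\mathbf Y\big]=\frac1\tau\sum_{k=1}^K\mathbb E\big[V_k^\pm[t]\mid\mathbf X,\mathbf Y\big]. \tag{3}$$

We claim that

$$\|Z_k\|_\psi\le16/\varepsilon,\qquad\text{where }Z_k=\sup_t\{V_k^+[t]-a\omega V_k^-[t]\}. \tag{4}$$

By Lemma 7, it suffices to show that the win indicators in $N_k$, listed by decreasing key, are i.i.d. Bernoulli$(c)$. Condition on $M$ and on the seeds, and apply Lemma 9 with $N=N_k$. Include in $\mathcal G$ independent tie-breaking variables attached to the shuffled positions.

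**Step 2: proof of (4) in case (b).** The fit for $j\in N_k$ uses only $\mathbf Y$, the columns of $j$, and real columns outside $M$. By the symmetry of the learner, $\mathcal G$ determines $z_j$ and the set of $c(B+1)$ positions with the largest importances. Variable $j$ wins exactly when $\ell_j$ lies in this set. Given $\mathcal G$, the order is therefore fixed and the wins are i.i.d. Bernoulli$(c)$.

**Step 3: proof of (4) in case (a).** Call the run of the learner on the $p$ real columns the *real run*. Until it admits a column of $j$, the fit for $j$ coincides with the real run. The first such column determines $z_j$, and $j$ wins exactly when that column is real.

We simulate the real run while revealing the positions $\ell_j$ one at a time. A related gradual exposure of dummy variables appears in [14]. Start with the empty history and with all of $N_k$ unrevealed. At history $h$, compare the following pairs:

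- $(g(h,i,\mathbf X_i),-i)$, for each real column not yet admitted whose variable is outside $N_k$ or already revealed;
- $(\max_bg(h,j,\mathbf X_j^{(b)}),-j)$, for each unrevealed $j$.

All these pairs are determined by $\mathcal G$ and the revealed positions.

If the largest pair is of the first kind, admit that column. This agrees with the real run, because the real bid of an unrevealed variable is at most its maximal bid.

If the largest pair belongs to an unrevealed $j$, reveal $\ell_j$ and leave $h$ unchanged. At every earlier admission, all columns of $j$ were outbid. Now its best column outbids every remaining real column of the other variables. Hence the fit for $j$ first admits a column of $j$ at this history. The pair is thus the key of $j$, and $j$ wins exactly when $\ell_j$ is the position of its best column.

The variable to be revealed and its best position are determined before $\ell_j$ is seen. The wins are therefore i.i.d. Bernoulli$(1/(B+1))$ in the order of revelation.

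This is also the order of decreasing keys. At a fixed history, that holds by construction. Across histories, a score revealed at $h$ is at least the next accepted bid, and all later bids are strictly smaller. This proves (4).

**Step 4: return to independent copies.** This step adapts the use of convexity over a cover by independent families, as in Janson [12].

Let $V'^\pm$ come from a second run of the actual procedure. Take the two runs and the coupled experiment to be independent given the data. Within an actual run, the keys and outcomes of different variables are independent given the data. Apply Lemma 8 conditionally, first to the null winners and then to the null losers, giving uncounted variables the key $-\infty$. It shows that

$$Z^+=\sup_t\{V^+[t]-aV'^+[t]\},\qquad Z^-=\sup_t\{V'^-[t]-aV^-[t]\}$$

both have norm at most $32/\varepsilon$.

Let $\mathcal F$ be generated by the data and the first run. Let $t^*$ be an $\mathcal F$-measurable threshold attaining $\Xi_\varepsilon$. At $t^*$,

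$$\Xi_\varepsilon\le V^+-a^3\omega V^-=(V^+-aV'^+)+a(V'^+-a\omega V'^-)+a^2\omega(V'^--aV^-).$$

Take expectations given $\mathcal F$. The threshold $t^*$ is then fixed, so (3) applies to the middle term. We obtain

$$\Xi_\varepsilon\le\mathbb E\Big[Z^++\frac a\tau\sum_{k=1}^KZ_k+a^2\omega Z^-\ \Big|\ \mathcal F\Big].$$

Consequently,

$$\|\Xi_\varepsilon\|_\psi\le\frac{32+20K/\tau+50}{\varepsilon}\le\frac{102K}{\tau\varepsilon}.\qquad∎$$

### A.2 Proof of Theorem 1

Design (2) has $\Sigma=I-\mathbf 1\mathbf 1^\top/(p+1)$ and $\Sigma^{-1}=I+\mathbf 1\mathbf 1^\top$. The conditional variance of $X_j$ is $1/2$. Its conditional mean is

$$-\tfrac12\sum_{i\ne j}X_i=\tfrac12(G_j+G_0)-\bar G.$$

Condition on $\mathbf Y$, and rescale so that $\|\mathbf Y\|=1$. There are independent standard Gaussians $g_0,\dots,g_p$ and $\xi_{jb}$ such that

$$\langle\mathbf X_j,\mathbf Y\rangle=g_j-\bar g,\qquad
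\langle\mathbf X_j^{(b)},\mathbf Y\rangle=\Big(\frac{g_j}2+\frac{\xi_{jb}}{\sqrt2}\Big)+\Big(\frac{g_0}2-\bar g\Big)\quad(b\ge1). \tag{5}$$

The first bracket has variance $3/4$. The second is common to all copies and bounded in probability.

Put $L=\sqrt{\log p}$ and $A=\{j:|\langle\mathbf X_j,\mathbf Y\rangle|>1.3L\}$. The following hold with probability tending to one.

1. Every real column has $|\langle\mathbf X_j,\mathbf Y\rangle|\le1.415L$, and every copy has $|\langle\mathbf X_j^{(b)},\mathbf Y\rangle|\le1.3L$. This follows from a union bound, since $\sqrt2<1.415$ and $\sqrt{3/2}<1.3$.
2. We have $|A|\le p^{1/5}$, and at least $p^{1/20}$ real columns have $|\langle\mathbf X_j,\mathbf Y\rangle|>1.36L$. Indeed, for fixed $0<u<\sqrt2$, the number of $|g_j|$ above $uL$ is binomial with mean $p^{1-u^2/2+o(1)}$.
3. With $\eta=CL/\sqrt n+1/p$, for all $i,j$ and all $b\ge1$,
$$\big|\langle\mathbf X_j,\mathbf X_i\rangle/n-\mathbf 1\{i=j\}\big|\le\eta,\qquad\big|\langle\mathbf X_j^{(b)},\mathbf X_i\rangle/n-\tfrac12\mathbf 1\{i=j\}\big|\le\eta.$$
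The population covariances differ from the displayed centers by $1/(p+1)$. Bernstein's inequality and a union bound give the rest.

Since $n\ge\sqrt p$, we have $|A|\eta\to0$. We now use a primal–dual witness argument [22].

Let $\hat\beta$ solve the lasso on the real columns in $A$, whose Gram matrix is invertible. Let $\mathbf r$ be its residual. If $\hat\beta\neq0$, the optimality condition at its largest coordinate gives

$$n\|\hat\beta\|_\infty(1-|A|\eta)\le(1.415-1.35)L.$$

Hence $n\|\hat\beta\|_\infty\le0.07L$ for large $p$. If $x$ is any copy, or any real column outside $A$, then

$$|\langle x,\mathbf r\rangle|\le1.3L+(\tfrac12+|A|\eta)\,0.07L<1.35L=\lambda.$$

So $\hat\beta$, padded with zeros, is the unique solution of every one-shot problem.

Suppose that $|\langle\mathbf X_j,\mathbf Y\rangle|>1.36L$ and $\hat\beta_j=0$. Then $|\langle\mathbf X_j,\mathbf r\rangle|\ge1.36L-0.07|A|\eta L>\lambda$, a contradiction. Thus $\hat\beta$ has at least $p^{1/20}$ nonzero entries.

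These variables all win, and they are exactly the variables with $z_j>0$. They form an initial segment with no losers, which passes the filter for large $p$. All variables are null, so $\mathrm{FDP}=1$. ∎

### A.3 Proof of Theorem 4

Again condition on $\mathbf Y$ and normalize it to unit length. Let $\Phi$ be the standard Gaussian distribution function, and put $\bar\Phi=1-\Phi$.

**Part (a).** Let $v$ be a unit leading eigenvector of $\Gamma$. Use

$$z_j=|v_j|,\qquad T_j^{(b)}=\operatorname{sign}(v_j)\langle\mathbf X_j^{(b)},\mathbf Y\rangle.$$

The variables $\xi_j=\langle\mathbf X_j-\mathbb E[\mathbf X_j\mid\mathbf X_{-j}],\mathbf Y\rangle/\sqrt{s_j}$ have joint law $\mathcal N(0,\Gamma)$. When $v_j\neq0$, variable $j$ wins exactly when $\operatorname{sign}(v_j)\xi_j$ exceeds $B$ independent standard Gaussians.

The variable $g=\langle v,\xi\rangle/\sqrt\kappa$ is standard Gaussian. Its correlation with $\operatorname{sign}(v_j)\xi_j$ is $a_j=\sqrt\kappa\,|v_j|\le1$. Relabel so that $a_1\ge\dots\ge a_p$. Since $\sum_ja_j^2=\kappa$, some $m$ satisfies $ma_m^2\ge\kappa/\log(ep)$.

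Choose $C=C(B)\ge2$ so large that, given $g\ge C/a_m$, each of the first $m$ variables wins with probability at least $0.9$. Given this event, $\Xi_1\ge V^+(m)-2V^-(m)$ has mean at least $0.7m$. The event has probability at least $\exp(-C^2/a_m^2)$. By Jensen's inequality,

$$2\ge\mathbb Ee^{\Xi_1/\mu}\ge\exp\big(0.7m/\mu-C^2/a_m^2\big).$$

Therefore $\mu\ge0.7\,ma_m^2/(C^2+\log2)$.

**Part (b).** Choose $C$ with $\mathbb P(|g_0|\le C)\ge1-\delta/2$, and work on this event together with $|\bar g|\le1$. Fix $t>C+1$. By (5) and the law of large numbers, the number of real columns with importance at least $t$ is at least

$$\{2\bar\Phi(t+1)+o_{\mathbb P}(1)\}\,p.$$

The number of such copies is at most

$$\Big\{2B\,\bar\Phi\Big(\frac{t-C-1}{\sqrt{3/4}}\Big)+o_{\mathbb P}(1)\Big\}\,p.$$

Among the variables with $z_j\ge t$, the second count bounds the losers from above. The difference of the two counts bounds the winners from below. The ratio of the second leading constant to the first tends to zero as $t\to\infty$. So for a large fixed $t$, this segment passes the filter and contains at least $\gamma p$ winners.

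**Part (c).** The construction uses the binary search behind the infinite Littlestone dimension of thresholds [17]. It is in the spirit of the counterexample of Bian and Barber [4] for full conformal prediction. That random omission limits such behavior parallels the stability of bagging [21].

Let $m=\min(p,\lfloor1/(2\tau)\rfloor)$, and take $T_j^{(b)}=\langle\mathbf X_j^{(b)},\mathbf Y\rangle$. For a constant $t$, put $I_i=\mathbf 1\{\langle\mathbf X_i,\mathbf Y\rangle\ge t\}$. Call $j\le m$ *informed* if its fit retains columns $1,\dots,j-1$. This has probability at least $1/2$. Set

$$z_j=\sum_{i<j}3^{-i}(1-2I_i)$$

for informed $j$, and $z_j=-1$ for all other $j$. The score does not use the columns of $j$, so it is symmetric in them.

For informed $j<l$, the difference $z_l-z_j$ has the sign of $1-2I_j$. Hence the informed variables with $I_j=1$ form an initial segment.

Across $j$, the triples consisting of being informed, $I_j$, and winning are independent. With probability tending to one, the segment has length at least $m\bar\Phi(t)/3$, and its fraction of losers is at most $2(1-\Phi(t)^B)$. For $t$ large enough in terms of $q$ and $B$, it passes the filter. ∎

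### A.4 Proof of Theorem 6

**Lemma 10 (Weak interactions).** *For every $B$, finite $\mathcal A$ and $\delta_0>0$, there is $\eta\in(0,1/4]$ with the following property. Suppose that, for every value of the coordinates outside $H$, the conditional law of $X_H$ is proportional to*

$$\prod_{j\in H}\nu_j(x_j)\prod_e\{1+w_e(x_{A_e})\}.$$

*Here the $\nu_j$ are probability vectors with entries at least $\delta_0$, the $A_e$ are subsets of $H$, and $w_e\ge0$. If*

$$\sum_{e:\,j\in A_e}\eta^{-|A_e|}\|w_e\|_\infty\le\eta\qquad\text{for all }j\in H, \tag{6}$$

*then $H$ is compatible.*

*Proof.* Condition throughout on the coordinates outside $H$.

*Freezing.* We start from the Edwards–Sokal representation [6]. Given $X$, declare each factor $e$ open independently with probability $w_e/(1+w_e)$. Independently, let $I$ contain each $j\in H$ with probability $\eta$, the choices being independent.

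Let $F$ be the union of $I$ and the sets $A_e$ of the open factors. Let $\mathcal W$ consist of the open factors, the set $I$ and the values $X_F$. The joint weight of $X$ and the open factors is proportional to $\prod_j\nu_j\prod_{e\text{ open}}w_e$. So, given $\mathcal W$, the coordinates outside $F$ are independent with laws $\nu_j$.

*The required law.* Fix $j\in H$ and write $\nu=\nu_j$. Let $h(x)$ be the product of $1+w_e$ over the factors containing $j$, evaluated at $x_j=x$. Put $Z=\sum_x\nu(x)h(x)$. Both are functions of $X_{-j}$. The conditional law of $X_j$ is $\pi=\nu h/Z$, and

$$\mathbb P(j\notin F\mid X_{-j})=\frac{1-\eta}Z,\qquad
\mathbb P(j\in F,\,X_j=x\mid X_{-j})=\frac{\nu(x)\{h(x)-1+\eta\}}Z. \tag{7}$$

For a vector $f$ on $\mathcal A$, let $\operatorname{diag}f$ be the array on $\mathcal A^{B+1}$ that equals $f(x)$ at $(x,\dots,x)$ and is zero elsewhere. Define

$$Q=\frac{Z^{-B}(\nu h)^{\otimes(B+1)}-\operatorname{diag}\{\nu(h-1+\eta)\}}{1-\eta}.$$

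This array is symmetric, and each of its one-coordinate marginals is $\nu$. It satisfies

$$\frac{1-\eta}Z\,Q+\operatorname{diag}\frac{\nu(h-1+\eta)}Z=\pi^{\otimes(B+1)}. \tag{8}$$

We would like to draw the unfrozen versions of $j$ from $Q$. But $Q$ depends on coordinates that $\mathcal W$ does not reveal, so we estimate it.

*An unbiased estimate.* For a real function $f$ of $X_{H\setminus\{j\}}$, define

$$\|f\|_\eta=\inf\Big\{\sum_A\eta^{-|A|}\|f_A\|_\infty:\ f=\sum_{A\subset H\setminus\{j\}}f_A(X_A)\Big\}.$$

This norm is submultiplicative, since $|A\cup A'|\le|A|+|A'|$. By (6), $\|h(x)-1\|_\eta\le e^\eta-1\le2\eta$. Thus $\|Z-1\|_\eta\le2\eta$, and the geometric series gives $\|Z^{-1}-1\|_\eta\le4\eta$. Every entry of $Q-\nu^{\otimes(B+1)}$ therefore has norm at most $C(B)\eta$. Collecting the entries, we can write

$$Q-\nu^{\otimes(B+1)}=\sum_{A\subset H\setminus\{j\}}f_A(X_A),\qquad\sum_A\eta^{-|A|}\|f_A\|_\infty\le C(B,|\mathcal A|)\,\eta,$$

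where the $f_A$ are now array-valued.

The left side lies in the linear space of symmetric arrays whose one-coordinate marginals vanish. Project each $f_A$ orthogonally onto that space. This changes only the constant $C(B,|\mathcal A|)$. Now set

$$\widehat Q_j=\nu^{\otimes(B+1)}+\sum_{A\subset I\setminus\{j\}}\eta^{-|A|}f_A(X_A).$$

Choose $\eta\le1/4$ with $C(B,|\mathcal A|)\eta\le\delta_0^{B+1}$. Then $\widehat Q_j$ is nonnegative, so it is a symmetric probability law with marginals $\nu$. It is determined by $\mathcal W$.

The set $I\setminus\{j\}$ is independent of the pair $(X,\mathbf 1\{j\in F\})$, and contains $A$ with probability $\eta^{|A|}$. Hence

$$\mathbb E[\widehat Q_j\mid X_{-j},\,j\notin F]=Q. \tag{9}$$

*The coupling.* Draw $\mathcal W$. For $j\in F$, set all $B+1$ versions equal to the frozen value. Independently for each $j\notin F$, draw the $B+1$ versions from $\widehat Q_j$. Take version zero as $X_j$.

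Since the marginals are $\nu_j$, the pair $(X,\mathcal W)$ has its original law. Given $\mathcal W$, the tuples are independent and each is exchangeable, which gives (C2). By (7), (8) and (9), the tuple of $j$ has law $\pi^{\otimes(B+1)}$ given $X_{-j}$. This gives (C1). ∎

**Proof of Theorem 6(a).** We first recall the usual forgetting argument. Given $x_1,\dots,x_{i-1}$, the hidden states form a Markov chain. Its transition from time $u$ to time $u+1\le i$ has the form

$$\frac{\mathsf T_u(z,z')\,b(z')}{\sum_{z''}\mathsf T_u(z,z'')\,b(z'')}\ \ge\ \delta\,\frac{b(z')}{\sum_{z''}b(z'')}.$$

Here $\mathsf T_u$ is the original transition matrix, and $b(z')$ is the likelihood of $x_{u+1},\dots,x_{i-1}$ given state $z'$ at time $u+1$. Each transition thus contracts total variation by a factor $1-\delta$.

If two sequences agree at positions $i-\ell+1,\dots,i$, they share the last $\ell$ transitions. Their values of $P(x_i\mid x_{<i})$ are at least $\delta$ and differ by at most $(1-\delta)^\ell$. The logarithms differ by at most $(1-\delta)^\ell/\delta$.

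For $1\le\ell\le i$, let $f_{i,\ell}$ be $\log P(x_i\mid x_{<i})$ after all coordinates up to $i-\ell$ are reset to a fixed symbol. Put $f_{i,0}=0$. For the interval $E=[i-\ell+1,i]$, set $\phi_E=f_{i,\ell}-f_{i,\ell-1}$. Telescoping gives

$$\log P(x)=\sum_E\phi_E(x_E),\qquad\|\phi_E\|_\infty\le(1-\delta)^{|E|-1}/\delta.$$

Let $H$ be a residue class modulo $m$, and condition on the other coordinates. Absorb into $\nu_j$ the intervals that meet $H$ only at $j$. Their total norm is at most $\sum_\ell\ell(1-\delta)^{\ell-1}/\delta=\delta^{-3}$. So the entries of $\nu_j$ are at least $\delta_0=e^{-2/\delta^3}/|\mathcal A|$, whatever the value of $m$. Let $\eta$ be given by Lemma 10.

Each interval meeting $H$ at least twice gives a factor with

$$A_E=E\cap H,\qquad w_E=\exp(\phi_E+\|\phi_E\|_\infty)-1\in\big[0,\ C(\delta)(1-\delta)^{|E|}\big].$$

Such an interval has $|E|>m$ and $|A_E|\le2|E|/m$. The left side of (6) is therefore at most

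$$C(\delta)\sum_{\ell>m}\ell\,\big\{\eta^{-2/m}(1-\delta)\big\}^\ell.$$

This tends to zero as $m\to\infty$. For some $m=m(B,|\mathcal A|,\delta)$, all $m$ residue classes are compatible. ∎

**Proof of Theorem 6(b).** Put $\delta_0=e^{-2J}/|\mathcal A|$, take $\eta$ from Lemma 10, and let $m=1+\lceil4J/\eta^3\rceil$. Choose a partition into $m$ parts that minimizes the sum of $\|\phi_{ij}\|_\infty$ over pairs in the same part. The interactions of any $j$ within its own part then sum to at most $J/m$. Otherwise, moving $j$ to another part would lower the total.

Fix a part $H$ and condition on the other coordinates. Absorb $\phi_j$ and the interactions leaving $H$ into $\nu_j$, whose entries are then at least $\delta_0$. For pairs inside $H$, take

$$w_{ij}=\exp(\phi_{ij}+\|\phi_{ij}\|_\infty)-1\in\big[0,\ 4\|\phi_{ij}\|_\infty\big].$$

The left side of (6) is at most $4J/(m\eta^2)\le\eta$, so $H$ is compatible. ∎

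## References

1. T. Ahn, L. Lin and S. Mei. Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778, 2022.
2. R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 2015.
3. S. Bates, E. Candès, L. Janson and W. Wang. Metropolized knockoff sampling. *Journal of the American Statistical Association*, 2021.
4. M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 2023.
5. E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 2018.
6. R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 1988.
7. K. Emery and U. Keich. Controlling the FDR in variable selection via multiple knockoffs. arXiv:1911.09442, 2019.
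8. W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 2022.
9. J. R. Gimenez and J. Zou. Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *AISTATS*, 2019.
10. C. K. Guan, Z. Ren and D. W. Apley. One-at-a-time knockoffs: controlled false discovery rate with higher power. arXiv:2502.18750, 2025.
11. D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Annals of Statistics*, 2020.
12. S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
13. E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 2020.
14. T. Koka, J. Machkour, D. P. Palomar and M. Muma. Virtual dummies: enabling scalable FDR-controlled variable selection via sequential sampling of null features. arXiv:2604.07464, 2026.
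15. S. Li and E. J. Candès. Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422, 2021.
16. X. Li and W. Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.
17. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
18. J. Liu and P. Rigollet. Power analysis of knockoff filters for correlated designs. *NeurIPS*, 2019.
19. Y. Luo, W. Fithian and L. Lei. Improving knockoffs with conditional calibration. arXiv:2208.09542, 2022.
20. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.
21. J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 2024.
22. M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 2009.
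23. X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.
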